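# A short proof and a correction of the convergence theorem for the minimum residual HSS iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Yang, Cao and Wu for the minimum residual Hermitian and skew-Hermitian splitting (MRHSS) method concerns positive definite linear systems. It asserts that the method converges from every initial vector if and only if the origin lies outside the intersection of two fields of values, and it gives a residual bound. The theorem cannot be proved as stated, because its "only if" part fails for a real matrix of order two. We show that the method converges from every initial vector exactly when the two underlying quadratic forms do not vanish at a common nonzero vector. This criterion, the original "if" part and the original bound all follow from one application of Pythagoras' theorem and a compactness argument.

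**Keywords** Hermitian and skew-Hermitian splitting · Minimum residual · Field of values · Convergence criterion · Counterexample

**Mathematics Subject Classification** 65F10 · 15A60

## 1 Introduction

Consider the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n,\tag{1}$$

and write $A=H+S$ with $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. Throughout, $A$ is positive definite, meaning that $H$ is Hermitian positive definite. Convergence always means convergence to $A^{-1}b$.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [2] alternates between solves with $\alpha I+H$ and $\alpha I+S$, where $\alpha>0$. Yang, Cao and Wu [9] obtained the MRHSS method by giving each half-step the step size that minimizes the Euclidean norm $\|\cdot\|$ of the residual. To state their main result, put

$$M_1=A(\alpha I+H)^{-1},\qquad M_2=A(\alpha I+S)^{-1},$$

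and let $d_j$ be the distance from the origin to the field of values $\mathscr F(M_j)=\{y^*M_jy:\|y\|=1\}$. Theorem 2 of [9] asserts that the method converges from every initial vector if and only if

$$0\notin\mathscr F(M_1)\cap\mathscr F(M_2),\tag{2}$$

and that the residuals $r^{(k)}=b-Ax^{(k)}$ then obey

$$\|r^{(k+1)}\|\le\sqrt{1-\frac{d_1^2}{\|M_1\|^2}}\ \sqrt{1-\frac{d_2^2}{\|M_2\|^2}}\ \|r^{(k)}\|.\tag{3}$$

Later work modified the method so that (2) need not be checked; see the account in [3, Sect. 1]. Yang [8] used a weighted norm in the second half-step, and Ameri and Beik [1] used a different shift there. Beik, Benzi and Najafi-Kalyani [3] minimized over two-dimensional subspaces. They also quote (2) as necessary and sufficient for the MRHSS method.

However, (2) is not necessary, so the published equivalence has no proof. In this work we prove the other two assertions, the sufficiency of (2) and the bound (3), with no added hypothesis. The same short argument gives the correct equivalence. We have not found this correction in the literature.

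The ingredients are classical. The estimate for one minimum residual step goes back to Elman [5] and to Eisenstat, Elman and Schultz [4]; see also [7, Chap. 2]. The description of the half-steps as projections is already in [9], and [3, Remark 2.1] derives the resulting norm identity directly from orthogonality for real systems. Describing stagnation by the simultaneous vanishing of several quadratic forms is an idea from the theory of restarted GMRES; see Faber, Joubert, Knill and Manteuffel [6]. No result from these works is assumed below.

Section 2 recalls the method, and Sect. 3 proves the corrected theorem. Section 4 gives exact examples, including counterexamples to both theorems of [9]. Conclusions are drawn in Sect. 5.

## 2 The MRHSS iteration method

**Method 1** (MRHSS [9]) *Starting from $x^{(0)}\in\mathbb C^n$, perform for $k=0,1,2,\ldots$ the half-steps*

$$x^{(k+\frac12)}=x^{(k)}+\beta_k(\alpha I+H)^{-1}r^{(k)},\qquad x^{(k+1)}=x^{(k+\frac12)}+\gamma_k(\alpha I+S)^{-1}r^{(k+\frac12)}.$$

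*Here $\beta_k\in\mathbb C$ is chosen first, and then $\gamma_k\in\mathbb C$, to minimize the norms of the respective residuals*

$$r^{(k+\frac12)}=r^{(k)}-\beta_kM_1r^{(k)},\qquad r^{(k+1)}=r^{(k+\frac12)}-\gamma_kM_2r^{(k+\frac12)}.\tag{4}$$

Each half-step therefore subtracts from the current residual $r$ its orthogonal projection onto the span of $M_jr$. Since $M_1$ and $M_2$ are nonsingular, we may define

$$T_j(0)=0,\qquad T_j(r)=r-\frac{(M_jr)^*r}{\|M_jr\|^2}\,M_jr\quad(r\ne0).\tag{5}$$

Then $r^{(k+1)}=T(r^{(k)})$ with $T=T_2\circ T_1$. As $A$ is nonsingular, the iterates converge exactly when $r^{(k)}\to0$.

## 3 The convergence of the MRHSS iteration method

**Theorem 1** *Let $A\in\mathbb C^{n\times n}$ be positive definite and let $\alpha>0$.*

(i) *The bound* (3) *holds for every $x^{(0)}$ and every $k$. In particular,* (2) *implies convergence from every $x^{(0)}\in\mathbb C^n$.*

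(ii) *The method converges from every $x^{(0)}\in\mathbb C^n$ if and only if*

$$\text{no nonzero } r\in\mathbb C^n \text{ satisfies }\ r^*M_1r=r^*M_2r=0.\tag{6}$$

*Under* (6) *there is a constant $q<1$, independent of $x^{(0)}$ and $k$, such that $\|r^{(k+1)}\|\le q\|r^{(k)}\|$.*

*Proof* By Pythagoras' theorem,

$$\|T_j(r)\|^2=\|r\|^2-\frac{|r^*M_jr|^2}{\|M_jr\|^2}\qquad(r\neq0).\tag{7}$$

(i) Inserting $|r^*M_jr|\ge d_j\|r\|^2$ and $\|M_jr\|\le\|M_j\|\|r\|$ into (7), once for each half-step, gives (3). Fields of values are compact, so (2) makes $d_1$ or $d_2$ positive. The factor in (3) is then less than one.

(ii) If a vector $r$ violates (6), then $T_1$ and $T_2$ both fix it by (5). The iteration started at $A^{-1}(b-r)$ thus keeps the nonzero residual $r$ forever.

Conversely, assume (6). By (7), neither half-step increases the norm. Moreover, $T$ strictly shortens every $r\ne0$: either $r^*M_1r\ne0$ and $T_1$ shortens it, or $T_1(r)=r$ and $r^*M_2r\neq0$, so that $T_2$ shortens it. Each $T_j$ is continuous, by (5) away from the origin and by $\|T_j(r)\|\le\|r\|$ at the origin. Hence

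$$q:=\max_{\|r\|=1}\|T(r)\|<1.$$

Since $T(cr)=cT(r)$ for $c\geq0$, we obtain $\|r^{(k+1)}\|\le q\|r^{(k)}\|$. □

**Remark 1** Part (i) is the classical estimate applied twice, and only its derivation is shorter than in [9]. It needs no real and imaginary parts of the step sizes, no splittings of $M_1$ and $M_2$, and no fields of values of adjoints. Part (ii) comes from the equality case of the same identity (7).

**Remark 2** If (2) fails, each of the forms $r^*M_1r$ and $r^*M_2r$ vanishes at some nonzero vector, but the two vectors may differ. Stagnation requires one vector at which both vanish. The necessity argument in [9] overlooks this distinction. It is repaired by replacing (2) with (6), which says that $(0,0)$ lies outside the *joint* field of values

$$\{(y^*M_1y,\ y^*M_2y):\|y\|=1\}\subset\mathbb C^2.$$

**Remark 3** The proof uses only the nonsingularity of $A$, $M_1$ and $M_2$, so it covers any two nonsingular preconditioners. Applying it to the pair $(M_j,M_j)$ shows what (2) does characterize: at least one of the two half-steps, *repeated on its own*, converges from every initial vector.

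## 4 Examples

The three examples below are exact and can be checked by hand. The right-hand side $b$ is arbitrary.

**Example 1** (Condition (2) is not necessary) Let

$$A=\begin{pmatrix}5&15\\-15&45\end{pmatrix},\qquad\alpha=3.$$

Then $H=\operatorname{diag}(5,45)$ is positive definite, and

$$(\alpha I+H)^{-1}=\begin{pmatrix}1/8&0\\0&1/48\end{pmatrix},\qquad(\alpha I+S)^{-1}=\frac1{78}\begin{pmatrix}1&-5\\5&1\end{pmatrix}.$$

Thus $M_1=\frac5{16}N_1$ and $M_2=\frac5{39}N_2$, where

$$N_1=\begin{pmatrix}2&1\\-6&3\end{pmatrix},\qquad N_2=\begin{pmatrix}8&-1\\21&12\end{pmatrix}.$$

The vector $N_1(1,1)^T=(3,-3)^T$ is orthogonal to $(1,1)^T$, and $N_2(1,-1)^T=(9,9)^T$ is orthogonal to $(1,-1)^T$. Both fields of values therefore contain the origin, and (2) fails. On the other hand,

$$4N_1+N_2=\begin{pmatrix}16&3\\-3&24\end{pmatrix},$$

so every nonzero $r\in\mathbb C^2$ satisfies

$$\operatorname{Re}\,(4\,r^*N_1r+r^*N_2r)=16|r_1|^2+24|r_2|^2>0.$$

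Hence (6) holds, and by Theorem 1 the method converges from every complex initial vector. This disproves the "only if" part of [9, Theorem 2].

**Example 2** (Condition (6) can fail) Let $\alpha=1$ and

$$A=\begin{pmatrix}5&5&5\\-1&1&3\\7&9&73\end{pmatrix},\quad\text{so that}\quad H=\begin{pmatrix}5&2&6\\2&1&6\\6&6&73\end{pmatrix},\quad S=\begin{pmatrix}0&3&-1\\-3&0&-3\\1&3&0\end{pmatrix}.$$

The leading principal minors of $H$ are $5,1,1$, so $A$ is positive definite. With $e_1=(1,0,0)^T$, we have

$$(I+H)(1,-1,0)^T=4e_1,\qquad(I+S)(1,0,-1)^T=2e_1.$$

It follows that $M_1e_1=(0,-\frac12,-\frac12)^T$ and $M_2e_1=(0,-2,-33)^T$. Both are orthogonal to $e_1$, so the iteration with $r^{(0)}=e_1$ never moves. Positive definiteness alone therefore does not ensure convergence, and (6) cannot be dropped from Theorem 1.

**Example 3** (The step sizes need not be jointly optimal) The other theorem of Yang, Cao and Wu [9, Theorem 1] asserts that the successively chosen pair $(\beta_k,\gamma_k)$ minimizes $\|r^{(k+1)}\|$ in (4) over all complex pairs. Take $A$ and $\alpha$ from Example 1, with $r^{(0)}=(1,1)^T$. Method 1 gives $\beta_0=0$ and $r^{(1/2)}=r^{(0)}$. Since $N_2r^{(0)}=(7,33)^T$, identity (7) yields

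$$\|r^{(1)}\|^2=2-\frac{40^2}{7^2+33^2}=\frac{338}{569}.$$

Now use $\beta=16/15$ and $\gamma=13/20$ in (4) instead. The two residuals become

$$(1,1)^T-(1,-1)^T=(0,2)^T,\qquad(0,2)^T-\tfrac16(-1,12)^T=(\tfrac16,0)^T.$$

The final squared norm is $1/36<338/569$, so that assertion is false as well. Its proof in [9] applies the chain rule as though $\|r^{(k+1)}\|$ depended on $r^{(k+1/2)}$ only through its length, whereas varying $\beta$ also changes its direction.

## 5 Conclusions

For a positive definite system and a shift $\alpha>0$, the MRHSS method converges from every initial vector exactly when no nonzero residual is fixed by both half-steps. The identity (7), together with compactness, proves this criterion and recovers the sufficient condition and the residual bound of [9] in full. The necessity of (2) and the joint optimality of the step sizes are not recovered, because both are false already for a real matrix of order two.

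## References

1. Ameri, A., Beik, F.P.A.: Note to the convergence of minimum residual HSS method. J. Math. Model. **9**, 323–330 (2021)
2. Bai, Z.-Z., Golub, G.H., Ng, M.K.: Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. SIAM J. Matrix Anal. Appl. **24**, 603–626 (2003)
3. Beik, F.P.A., Benzi, M., Najafi-Kalyani, M.: Accelerating iterative solvers via a two-dimensional minimum residual technique. arXiv:2303.12473 (2023)
4. Eisenstat, S.C., Elman, H.C., Schultz, M.H.: Variational iterative methods for nonsymmetric systems of linear equations. SIAM J. Numer. Anal. **20**, 345–357 (1983)
5. Elman, H.C.: Iterative methods for large sparse nonsymmetric systems of linear equations. Ph.D. thesis, Yale University (1982)
6. Faber, V., Joubert, W., Knill, E., Manteuffel, T.: Minimal residual method stronger than polynomial preconditioning. SIAM J. Matrix Anal. Appl. **17**(4), 707–729 (1996)
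7. Greenbaum, A.: Iterative Methods for Solving Linear Systems. SIAM, Philadelphia (1997)
8. Yang, A.-L.: On the convergence of the minimum residual HSS iteration method. Appl. Math. Lett. **94**, 210–216 (2019)
9. Yang, A.-L., Cao, Y., Wu, Y.-J.: Minimum residual Hermitian and skew-Hermitian splitting iteration method for non-Hermitian positive definite linear systems. BIT Numer. Math. **59**, 299–319 (2019). https://doi.org/10.1007/s10543-018-0729-6
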